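# Computing the Excess-Mass Ellipsoid of a Log-Concave Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact algorithms for the excess-mass and minimum-volume ellipsoids take time exponential in the dimension $d$. It is shown that for every log-concave distribution both problems can be solved to within $\varepsilon$ in probability content at the cost of $(\ell/\varepsilon)^C$ sample covariance matrices, where $\ell=\log(d+2)$ and $C$ is a universal constant. A sample of size $d^2(\ell/\varepsilon)^C$ suffices, and order $d^2$ is necessary. After a polynomial-time filter, the guarantee survives arbitrary replacement of a fraction $(\varepsilon/\ell)^C$ of the data. For log-concave samples of a similar size and a fixed trimming proportion, the concentration steps of Rousseeuw and Van Driessen are shown to come within a factor $1+\varepsilon$ of the minimum covariance determinant from every starting ellipsoid, in a number of steps polynomial in $\ell/\varepsilon$.

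**keywords:** excess mass, minimum volume ellipsoid, minimum covariance determinant, concentration step, log-concave density, global convergence, sample complexity.

## 1 Introduction

Hartigan (1987) and Müller and Sawitzki (1991) proposed to estimate the contours of a density by maximizing

$$P(S)-\alpha V(S) \tag{1}$$

over a class of sets $S$, with $V$ the volume and $P$ replaced by the empirical distribution. Nolan (1991) took the sets to be ellipsoids and found the cube-root limit law of the maximizer for elliptical densities. She also observed that the maximizer is a minimum-volume ellipsoid, and she examined how to compute it. An exact search needs about $n^6$ operations in the plane, and $n^{O(d^2)}$ in $\mathbb R^d$. Her faster alternatives draw random subsets of $d+1$ points, or restrict the shape in advance, and they come with no bound on the error.

The difficulty is real. The minimum-volume ellipsoid and its relative, the minimum covariance determinant (MCD), are NP-hard to compute when the dimension varies (Bernholt, 2006). In practice the MCD is sought by the concentration steps of Rousseeuw and Van Driessen (1999), which are known to stop at a local solution. The limit theory of Cator and Lopuhaä (2012) concerns the global solution. Hawkins and Olive (2002) showed, for regression, that such algorithms need not share the consistency of the estimators they are meant to compute.

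In this paper both computational problems are solved, to any prescribed accuracy, for data from an arbitrary log-concave density. No symmetry, smoothness, condition number or good starting value is assumed. Theorem 4.1 gives a procedure that comes within $\varepsilon$ of the maximum of (1) over ellipsoids, for all $\alpha$ at once. For fixed $\varepsilon$ it costs as much as a sample covariance matrix, and its sample size is the smallest possible, both up to powers of $\log d$. Theorem 5.1 shows that the concentration steps, unmodified, nearly reach the global minimum from every start. The guarantees concern the value of the criterion, and we do not try to optimize the exponents.

Several lines of earlier work are relevant. For arbitrary distributions, Gao, Shan, Srinivas and Vijayaraghavan (2025) compute in polynomial time an ellipsoid whose volume exceeds that of the best ball by a factor exponential in a power of $d$. Franks and Moitra (2020) obtain finite-sample guarantees for Tyler's scatter estimator, whose criterion is geodesically convex for every data set. Diakonikolas et al. (2019) introduced the filter that we use to remove outliers.

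Our geometric tool, Theorem 6.1, is an inequality of the type proved by Cordero-Erausquin, Fradelizi and Maurey (2004) for the Gaussian measure of symmetric convex sets. Artstein-Avidan and Katzin (2018) saw its relevance to optimal ellipsoids. Cordero-Erausquin and Rotem (2023) extended it to rotation-invariant measures, still for symmetric sets, and Paouris and Pathak (2026) give a Gaussian version without symmetry. We need a version for a trimming kernel and without symmetry, and we prove it by the same $L^2$ method.

The plan of the argument is as follows. At an optimal ellipsoid, the mass lying near the boundary has the center of the ellipsoid as its mean and the shape of the ellipsoid as its covariance. A simple iteration enforces this condition approximately. Log-concavity makes the approximate condition sufficient for global near-optimality, with an error proportional to the distance to a competitor. That distance is only a power of $\log d$, because all sizeable subpopulations of a log-concave distribution have similar covariance matrices, even in the Frobenius norm.

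Section 2 gives the definitions and Section 3 the algorithms. Section 4 treats the excess-mass and minimum-volume ellipsoids, and Section 5 treats the concentration steps. The lemmas and the lower bound are proved in Section 6.

## 2 The Set-up

Throughout, $P$ has a log-concave density $p$ on $\mathbb R^d$, and $P_n$ is the empirical distribution of $n$ independent observations from $P$. Write $\nu\psi$ for $\int\psi\,d\nu$, and $m_\nu$ and $\Sigma(\nu)$ for the mean and covariance of a probability measure $\nu$. The symbol $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. The letters $C$ and $c$ denote positive universal constants, and $\ell=\log(d+2)$. The empty set counts as an ellipsoid.

**Definition:** *The excess mass at level $\alpha$ and the minimum volume at coverage $\gamma$ are*

$$M(\alpha)=\sup_E\,[P(E)-\alpha V(E)],\qquad V_\gamma=\inf\{V(E):P(E)\ge\gamma\},$$

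*where $E$ ranges over ellipsoids.* □

A *quadratic* is a polynomial of degree at most two. Let $\mathcal Q$ be the set of quadratics

$$q(x)=(x-\mu)'A(x-\mu)+a_0,\qquad A \text{ positive definite},\quad \det A\ge1,\quad a_0\ge0 .$$

This set is closed and convex, because $\log\det$ is concave. Call $q$ *normalized* if $\det A=1$ and $a_0=0$. In that case $\{q\le r\}$ has the volume of a ball of radius $\sqrt r$. Every $q\in\mathcal Q$ has a normalized version, which is no larger and has the same family of sublevel sets.

If $\Sigma=\Sigma(\nu)$ is nonsingular, the arithmetic-geometric mean inequality gives

$$\min_{q\in\mathcal Q}\nu q=D(\nu):=d(\det\Sigma)^{1/d}. \tag{2}$$

The only minimizer is $q_\nu(x)=(\det\Sigma)^{1/d}(x-m_\nu)'\Sigma^{-1}(x-m_\nu)$.

**Definition:** *Fix $0\le\beta<\beta+\eta\le1$. Given a probability measure $R$ and $q\in\mathcal Q$, order the mass of $R$ by the value of $q$, breaking ties and splitting atoms arbitrarily. The shell $R_q$ is the part of $R$ with ranks between $\beta$ and $\beta+\eta$, divided by $\eta$.* □

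Let $\xi_u(q)$ be the $u$-quantile of $q$ under $P$, with $\xi_0=0$ and $\xi_1=\infty$. Then $P_q$ is $P$ conditioned on $\{\xi_\beta(q)<q\le\xi_{\beta+\eta}(q)\}$. Define the criterion and the *gap* by

$$\tau(q)=P_qq=\frac1\eta\int_\beta^{\beta+\eta}\xi_u(q)\,du,\qquad g(q)=\tau(q)-D(P_q)=\max_{\tilde q\in\mathcal Q}P_q(q-\tilde q). \tag{3}$$

An affine change of coordinates multiplies all these quantities by a common factor. The procedures below are affine equivariant, so in the proofs we take $P$ to have mean $0$ and covariance $I$. For $\psi(x)=x'Hx+b'x+a_0$ with $H$ symmetric, put $\|\psi\|^2=|H|^2+|b|^2$. We use four known facts about such a $P$.

**(F1)** $\operatorname{var}_P\psi\le C\ell\|\psi\|^2$ for every quadratic. This follows from the bound $C\ell$ on the Poincaré constant (Klartag, 2023).

**(F2)** If $\psi$ is a quadratic with $P\psi^2=1$, then $P(|\psi|\le u)\le C\sqrt u$ and $P(|\psi|>u)\le Ce^{-c\sqrt u}$ (Carbery and Wright, 2001).

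**(F3)** For a unit vector $v$, the density of $v'x$ is at most $1$, and $P(|v'x|>u)\le e^{1-u}$ (Lovász and Vempala, 2007).

**(F4)** $p(0)\ge e^{-d}\sup p$ (Fradelizi, 1997).

## 3 Computational Algorithms

Operations are counted in real arithmetic, with roots and symmetric eigenvalue problems allowed at their usual cost. The algorithms work on a weighted sample $\hat P$. If the data are uncontaminated, take $\hat P=P_n$. Otherwise obtain $\hat P$ as follows.

**The filter.** Start with unit weights. Let $\nu$ be the normalized weighted sample, and let $z=\Sigma(\nu)^{-1/2}(x-m_\nu)$. Among the functions $\psi=z'Hz$ with $H$ symmetric and $|H|=1$, find one with the largest variance under $\nu$. This is an eigenvalue problem. If the variance is at most $C_1\ell$, where $C_1$ is a large universal constant, stop and put $\hat P=\nu$. Otherwise give each point of positive weight the score $(\psi-\nu\psi)^2$, multiply its weight by one minus the ratio of its score to the largest score, and repeat.

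**Shell steps.** Given a step size $s\in(0,1]$ and $q_0\in\mathcal Q$, iterate

$$\nu_j=\hat P_{q_j},\qquad q_{j+1}=(1-s)q_j+s\,q_{\nu_j}. \tag{4}$$

A step selects the observations in the shell and computes their mean and covariance, in $O(nd^2)$ operations. Write $\hat\tau$ and $\hat g$ for the quantities (3) computed from $\hat P$. When $\beta=0$ and $s=1$, (4) is the concentration step of Rousseeuw and Van Driessen.

**The minimum-volume ellipsoid.** Given $\gamma\in(0,1)$ and an accuracy $\varepsilon$, put $\eta=\varepsilon/6$. If $\gamma\le5\eta$, let $\hat E_\gamma$ be empty. Otherwise put $\beta=\gamma-3\eta$ and $s=(\eta/\ell)^{C_2}$, with $C_2$ a large universal constant. Run $\lceil s^{-2}\rceil$ shell steps from $q_0=q_{\hat P}$, and keep the iterate $q$ with the smallest gap $\hat g$. Return $\hat E_\gamma=\{q\le\hat r\}$, where $\hat r$ is the $(\beta-\eta)$-quantile of $q$ under $\hat P$.

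**The excess-mass ellipsoid.** Compute $\hat E_\gamma$ for the multiples $\gamma$ of $\eta$ in $[0,1)$, with $\hat E_0$ empty. Let $\hat E(\alpha)$ be the one that maximizes $\gamma-\alpha V(\hat E_\gamma)$. This last step is Nolan's reduction.

## 4 Accuracy and Sample Size

**4.1. Theorem:** *There is a universal constant $C$ with the following property. Suppose*

*(i) $P$ has a log-concave density on $\mathbb R^d$, and $0<\varepsilon<1/2$;*

*(ii) $n\ge d^2(\ell/\varepsilon)^C$;*

*(iii) at most $(\varepsilon/\ell)^Cn$ observations are replaced by arbitrary points, which may depend on the whole sample.*

*Then with probability at least $1-1/n$, for all $\gamma\in(0,1)$ and all $\alpha>0$,*

$$P(\hat E_\gamma)\ge\gamma-\varepsilon,\qquad V(\hat E_\gamma)\le V_\gamma,\qquad P(\hat E(\alpha))-\alpha V(\hat E(\alpha))\ge M(\alpha)-\varepsilon .$$

*Each ellipsoid costs at most $nd^2(\ell/\varepsilon)^C$ operations after the filter. The filter takes polynomial time, and it can be omitted if no observation is replaced.* □

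The error can be moved from the coverage to the volume at polynomial cost.

**4.2. Corollary:** *Let $P$ be log-concave and $\gamma,\kappa\in(0,1)$. With a sample size $n$ and a running time polynomial in $d/(\gamma(1-\gamma)\kappa)$, one can find an ellipsoid $E$ such that, with probability at least $1-1/n$,*

$$P(E)\ge\gamma\quad\text{and}\quad V(E)\le(1+\kappa)V_\gamma.$$

**Proof:** Take $\varepsilon=\gamma(1-\gamma)\kappa/(8d)$, and dilate $\hat E_\gamma$ about its center by $\lambda=(1+\kappa)^{1/d}\ge1+\kappa/(2d)$. Lovász and Simonovits (1993) showed that such a dilation reduces the mass outside an ellipsoid from $\theta$ to at most $\theta^{(\lambda+1)/2}$. The mass outside is therefore at most $(1-\gamma+\varepsilon)e^{-\gamma\kappa/(8d)}\le1-\gamma$. □

The factor $d^2$ in (ii) cannot be reduced, whatever the running time.

**4.3. Theorem:** *There is a universal $c>0$ such that, for every large $d$ and a suitable $\alpha$, the following holds. If a procedure comes within $c$ of $M(\alpha)$ with probability at least $1/2$ whenever $P$ is uniform on an ellipsoid, then $n\ge cd^2$.* □

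Three lemmas lead to Theorem 4.1. In them $K$ stands for a quantity of the form $(2\ell/\eta)^C$, with an exponent that may change from line to line. A hypothesis such as $\delta\le1/K$ means that the conclusion holds when that exponent is large enough.

Call a normalized $q$ *regular* if $|\mu|\le K$, $|A-I|\le K$ and $A\ge I/K$. Any two regular quadratics satisfy

$$\|q-\tilde q\|\le K,\qquad P(q-\tilde q)^2\le K,\qquad |\log(A^{-1/2}\tilde AA^{-1/2})|\le K. \tag{5}$$

The first bound is immediate. The third holds because the matrix is within $K$ of $I$ and is at least $I/K$. The second follows from (F1), since the eigenvalues $a_i$ of $A$ have product one and hence

$$0\le Pq-d=\sum_i(a_i-1-\log a_i)+\mu'A\mu\le K.$$

The first two bounds extend to convex combinations of regular quadratics.

**4.4. Lemma:** *Suppose $\zeta\le1/K$, $n\ge d^2\zeta^{-C}$, and at most $\zeta n$ observations are replaced. With probability at least $1-1/n$ the filter stops within $n$ rounds, and*

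$$|\hat P(\psi\le0)-P(\psi\le0)|\le5\zeta,\qquad|\hat P_q\psi-P_q\psi|\le K\sqrt\zeta\,\|\psi\| \tag{6}$$

*for all quadratics $\psi$, all $q\in\mathcal Q$, and all shells of width at least $\eta$. If no observation is replaced, (6) also holds with $\hat P=P_n$.* □

**4.5. Lemma:** *(i) If $\nu\le P/\eta$ is a probability measure, then $|m_\nu|\le K$, $|\Sigma(\nu)-I|\le K$, $\Sigma(\nu)\ge I/K$, and $q_\nu$ is regular. Under (6) with $\zeta\le 1/K$, the same holds for $\nu=\hat P_q$ and $\nu=\hat P$.*

*(ii) $P(|q-r|\le w)\le C\sqrt w$ for all $q\in\mathcal Q$, all real $r$ and all $w>0$.*

*(iii) If $q$ and $q+\psi$ belong to $\mathcal Q$, then $|\tau(q+\psi)-\tau(q)|\le2P|\psi|/\eta$, and for $0<s\le1$*

$$|\tau(q+s\psi)-\tau(q)-sP_q\psi|\le C\eta^{-1}(1+\operatorname{var}_P\psi)s^{9/8}.\qquad\square$$

The next lemma is the main one. It says that a small gap certifies global near-optimality.

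**4.6. Lemma:** *Suppose $q$ is normalized and $g(q)\le\delta\le1/K$.*

*(i) If $\beta=0$, then $\tau(q)\le D(\nu)+K\sqrt\delta$ for every probability measure $\nu\le P/\eta$.*

*(ii) If $\beta>0$ and $\beta+3\eta<1$, then $V(\{q\le\xi_\beta(q)\})\le V_{\beta+3\eta}$.* □

**Proof of Theorem 4.1:** Work on the event (6), with $\zeta$ to be chosen. If $\gamma\le5\eta$ the claims about $\hat E_\gamma$ are trivial, so suppose $\gamma>5\eta$.

By Lemma 4.5(i), every iterate is a convex combination of regular quadratics. The maxima that define $g$ and $\hat g$ are attained at regular quadratics. For any such convex combination $q$, (5) and (6) therefore give

$$|g(q)-\hat g(q)|\le K\sqrt\zeta. \tag{7}$$

Apply Lemma 4.5(iii) and (6) with $\psi=q_{\nu_j}-q_j$ to get

$$\tau(q_{j+1})\le\tau(q_j)-s\hat g(q_j)+Ks\sqrt\zeta+Ks^{9/8}.$$

By (5) and Lemma 4.5(iii), the values of $\tau$ at any two iterates differ by at most $K$. Sum over the $\lceil s^{-2}\rceil$ steps and use (7). The selected iterate satisfies

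$$g(q)\le K(s^{1/8}+\sqrt\zeta).$$

Its normalized version has the same shell and no larger gap. Choose $C_2$ large, and let $\zeta$ be a high power of $\eta/\ell$, so that Lemma 4.6(ii) applies and $5\zeta<\eta$.

The first part of (6) now gives $\hat r\le\xi_\beta(q)$ and $P(\hat E_\gamma)\ge\beta-2\eta=\gamma-5\eta$. Lemma 4.6(ii) gives $V(\hat E_\gamma)\le V_\gamma$.

Finally, given an ellipsoid $E$, choose a grid point $\gamma$ with $P(E)-\eta\le\gamma\le P(E)$. Then $V(\hat E_\gamma)\le V(E)$, and so

$$P(\hat E(\alpha))-\alpha V(\hat E(\alpha))\ge\gamma-\alpha V(\hat E_\gamma)-5\eta\ge P(E)-\alpha V(E)-6\eta.$$

Since $6\eta=\varepsilon$, this is the last claim. The operation count follows from Section 3. □

## 5 Concentration Steps

Now take $\beta=0$, $\eta=\gamma$ and $s=1$. Each step keeps the proportion $\gamma$ of the data that is closest in the current Mahalanobis distance, and it recomputes the mean and covariance from those points. For a probability measure $R$, define the minimum covariance determinant

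$$\operatorname{mcd}_\gamma(R)=\inf\{\det\Sigma(\nu):\nu\le R/\gamma\},$$

where $\nu$ ranges over probability measures. For $R=P_n$ the infimum covers every subsample of at least $\gamma n$ points.

**5.1. Theorem:** *There is a universal constant $C$ with the following property. Suppose*

*(i) $P$ has a log-concave density on $\mathbb R^d$, $0<\gamma<1$ and $0<\varepsilon<1/2$;*

*(ii) $N=\lceil(\ell/(\gamma\varepsilon))^C\rceil$ and $n\ge d^2N$;*

*(iii) either $\hat P=P_n$, or at most $n/N$ observations are replaced and $\hat P$ is the filtered sample.*

*Then with probability at least $1-1/n$, for every start $q_0\in\mathcal Q$ and every $j\ge N$,*

$$\det\Sigma(\hat P_{q_j})\le(1+\varepsilon)\operatorname{mcd}_\gamma(\hat P),\qquad\det\Sigma(P_{q_j})\le(1+\varepsilon)\operatorname{mcd}_\gamma(P).$$

*In particular, both bounds hold at every fixed point of the concentration step.* □

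The start may depend on the data, and the factor $1+\varepsilon$ applies to the determinant itself rather than to its $d$th root.

Consistency follows for fixed $d$ and $\gamma$. Suppose the data are uncontaminated and, as in Cator and Lopuhaä (2012), that a single pair $(m_\nu,\Sigma(\nu))$ attains $\operatorname{mcd}_\gamma(P)$. The pairs with $\nu\le P/\gamma$ form a compact set. Letting $\varepsilon$ and $\zeta$ tend slowly to zero in the theorem and in (6) shows that the mean and covariance at any sequence of fixed points converge in probability to the optimal pair.

**5.2. Example.** Nested convex contours are not enough for the theorem. Put mass $1/2$ uniformly on a large ball and mass $1/2$ uniformly on a tiny ball inside it. For small $\gamma$, there is a ball of probability $\gamma$ that lies in the first and misses the second. It is a fixed point of the concentration step for $P$, and its determinant can exceed the minimum by any factor. □

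**Proof of Theorem 5.1:** Work on the event (6), with $\zeta$ a high power of $\gamma\varepsilon/\ell$. Since $\beta=0$, $\tau(q)$ is the minimum of $\nu q$ over $\nu\le P/\gamma$. It is therefore concave in $q$, with supergradient $P_q$. The same holds for $\hat\tau$ and $\hat P_q$. Integrating (6) along the segment between two regular quadratics gives

$$|[\hat\tau(q)-\hat\tau(\tilde q)]-[\tau(q)-\tau(\tilde q)]|\le K\sqrt\zeta. \tag{8}$$

The iterates $q_1,q_2,\ldots$ are regular by Lemma 4.5(i), and

$$\hat\tau(q_{j+1})\le\nu_jq_{j+1}=D(\nu_j)=\hat\tau(q_j)-\hat g(q_j).$$

By (5), (8) and Lemma 4.5(iii), the total decrease from $q_1$ onward is at most $K$. Hence some $i$ with $1\le i\le N$ has $\hat g(q_i)\le K/N$. By (7), $g(q_i)\le\delta:=K/N+K\sqrt\zeta$.

Let $D_*=d\operatorname{mcd}_\gamma(P)^{1/d}$, which is at least $d/K$. Lemma 4.6(i) gives $\tau(q_i)\le D_*+K\sqrt\delta$. Because $\hat\tau$ decreases along the iterates, (8) yields

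$$D(P_{q_j})\le\tau(q_j)\le D_*+K\sqrt\delta\qquad\text{for all } j\ge N. \tag{9}$$

The ratio of determinants is thus at most $(1+K\sqrt\delta/d)^d$, which is at most $1+\varepsilon$ for suitable $N$ and $\zeta$. This is the second claim.

For the first, take any $\nu\le\hat P/\gamma$. Its covariance is nonsingular, since by (6) no hyperplane has $\hat P$-mass above $5\zeta<\gamma$. Put $\tilde\nu=\hat P_{q_\nu}$ and $\tilde q=q_{\tilde\nu}$. Then $\tilde q$ is regular, and

$$\hat\tau(\tilde q)\le D(\tilde\nu)\le D(\nu),\qquad D(\tilde\nu)\ge d/K,\qquad\tau(\tilde q)\ge D_* .$$

Now (8) and (9) give $D(\nu_j)\le\hat\tau(q_j)\le D(\nu)+K\sqrt\delta$, and the first claim follows in the same way. □

## 6 Proofs of Lemmas 4.4, 4.5 and 4.6 and of Theorem 4.3

The proof of Lemma 4.6 uses the following inequality.

**6.1. Theorem:** *Let $f$ be an integrable log-concave function on $\mathbb R^d$. For $0\le r_1<r_2$ put*

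$$k(u)=(r_2-u)_+-(r_1-u)_+,\qquad S=\{r_1<|x|^2\le r_2\}.$$

*Suppose $F=\int k(|x|^2)f\,dx>0$ and $\int_Sxf\,dx=0$. Then for every symmetric matrix $H$ and every $\mu$,*

$$\int k(|e^{-H}(x-\mu)|^2)f\,dx\le F\exp\Big\{\frac2F\int_Sx'Hx\,f\,dx\Big\}.$$

**Proof:** Let $J(t,\mu)=\log\int k(|e^{-tH}(x-\mu)|^2)f\,dx$. It suffices to show that $J^*(t)=\sup_\mu J(t,\mu)$ is concave. Indeed, $J(0,\cdot)$ is concave by Prékopa's theorem, and its gradient at $0$ is $(2/F)\int_Sxf=0$. So $J^*(t)\ge J(t,0)$, with equality at $t=0$. A supergradient of $J^*$ at $0$ must then equal $\partial_tJ(0,0)=(2/F)\int_Sx'Hx\,f$, and the inequality follows on setting $t=1$.

*Smoothing.* The function $k$ is continuous, nonincreasing and log-concave on $[0,\infty)$. Hence $k(|x|^2)$ is a uniform limit of functions $e^{-W}$ with $W(x)=w(|x|^2/2)$, where $w$ is smooth, convex and eventually affine, and $\omega=\dot w(|x|^2/2)$ is bounded away from zero. Also $f$ is an $L^1$ limit of functions $e^{-U}$ with $U$ smooth and strongly convex: convolve with a narrow Gaussian and multiply by a wide one. The integrals converge uniformly in $(t,\mu)$, so we may prove concavity for $e^{-W}$ and $e^{-U}$.

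Let $\mathbf E$ denote expectation under the density proportional to $e^{-W-U}$. Put

$$L_0=\Delta-\nabla U\cdot\nabla,\qquad L=L_0-\omega\,x\cdot\nabla .$$

The functions $Lu$ with $u\in C_c^\infty$ are dense among the square-integrable functions of mean zero (Cordero-Erausquin, Fradelizi and Maurey, 2004).

*A weighted Poincaré inequality.* We claim that

$$\min_{a\in\mathbb R}\mathbf E\,\omega(y-a)^2\le\mathbf E|\nabla y|^2,\qquad y\in C_c^\infty. \tag{10}$$

To prove it we integrate Bochner's formula against a weight, a device used by Xia and Xiong (2024) for Steklov eigenvalues. Let

$$R(x)=\int_{|x|^2/2}^\infty e^{-w(v)}\,dv.$$

Then $\nabla R=-xe^{-W}$, and convexity of $w$ gives $R\le e^{-W}/\omega$. For $u\in C_c^\infty$,

$$\tfrac12L_0|\nabla u|^2-\nabla u\cdot\nabla L_0u=|\nabla^2u|^2+\nabla^2U(\nabla u,\nabla u)\ge0.$$

Integrate against $Re^{-U}$, divide by $\int e^{-W-U}$, and write $v=x\cdot\nabla u$. After integration by parts, the first term on the left contributes

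$$\tfrac12\mathbf E\,x\cdot\nabla|\nabla u|^2=\mathbf E[\nabla u\cdot\nabla v-|\nabla u|^2]=-\mathbf E[vLu+|\nabla u|^2].$$

Since $L_0u=Lu+\omega v$, the second term contributes

$$\mathbf E[Re^W(L_0u)^2-vL_0u]\le\mathbf E[(L_0u)^2/\omega-vL_0u]=\mathbf E[(Lu)^2/\omega+vLu].$$

Therefore $\mathbf E|\nabla u|^2\le\mathbf E(Lu)^2/\omega$. Choose $a$ with $\mathbf E\,\omega(y-a)=0$, and let $-Lu$ tend to $\omega(y-a)$ in $L^2$. Then

$$\mathbf E\,\omega(y-a)^2=\lim\mathbf E\,\nabla y\cdot\nabla u\le(\mathbf E|\nabla y|^2)^{1/2}(\mathbf E\,\omega(y-a)^2)^{1/2},$$

which proves (10).

*The second derivative.* The substitution $x\mapsto\mu_0+e^{t_0H}x$ moves any point $(t_0,\mu_0)$ to $(0,0)$ and preserves our assumptions. So we compute at $(0,0)$. Fix a vector $b$, and put $X=Hx+b$ and $G=\nabla W\cdot X$. The second derivative of $t\mapsto J(t,tb)$ at $0$ is

$$\ddot J=\operatorname{var}G-\mathbf E\,\nabla^2W(X,X)-\mathbf E\,\omega|Hx|^2-2(\mathbf E\,\omega x)'Hb .$$

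By the density property,

$$\operatorname{var}G=\sup_{u\in C_c^\infty}\mathbf E[2\nabla G\cdot\nabla u-(Lu)^2].$$

Here $\nabla G=(\nabla^2W)X+\omega Hx$, and

$$\mathbf E(Lu)^2=\mathbf E[|\nabla^2u|^2+\nabla^2(W+U)(\nabla u,\nabla u)].$$

Suppose that either $H=0$ or $\mathbf E\,\omega x=0$. With $Z=\nabla u-X$ we obtain

$$\ddot J=\sup_u\Big\{\mathbf E[2\omega Hx\cdot\nabla u-\omega|Hx|^2-|\nabla^2u|^2]-\mathbf E[\nabla^2W(Z,Z)+\nabla^2U(\nabla u,\nabla u)]\Big\}. \tag{11}$$

Apply (10) to the coordinates of $\nabla u$. This gives a vector $a$ with $\mathbf E|\nabla^2u|^2\ge\mathbf E\,\omega|\nabla u-a|^2$. Because $\mathbf E\,\omega Hx=0$, the first expectation in (11) is at most $-\mathbf E\,\omega|\nabla u-a-Hx|^2$. Thus $\ddot J\le0$.

When $H=0$, strong convexity of $W$ and $U$, together with $|Z|^2+|\nabla u|^2\ge|b|^2/2$, shows that $\ddot J<0$ for $b\neq0$. So the Hessian of $J$ in $\mu$ is negative definite everywhere. Since $J\to-\infty$ as $|\mu|\to\infty$, there is a unique maximizer $\mu(t)$, and it is smooth in $t$. At that maximizer $\mathbf E\,\omega x=0$, and the second derivative of $J^*$ equals $\ddot J$ with $b$ the velocity of $\mu(t)$ in the new coordinates. Hence $J^*$ is concave. □

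**Proof of Lemma 4.4:** *The original sample.* Let $\mathcal D$ consist of intersections of three sets of the form $\{\psi>0\}$ or $\{\psi\ge0\}$, with $\psi$ a quadratic. This class has Vapnik–Červonenkis dimension $O(d^2)$. So, with probability at least $1-1/(3n)$,

$$\sup_{\mathcal D}|P_n-P|\le C\sqrt{(d^2+\log n)/n}\le\zeta.$$

Take a basis of the quadratics that is orthonormal in $L^2(P)$. It has at most $3d^2$ members. By (F2), all of them are bounded by $C\log^2n$ at all observations, except with probability $1/(3n)$. Our assumption implies $n\ge Cd^2\log^5n$. The matrix Chernoff bound (Tropp, 2012), applied to the truncated vectors of basis values, then gives

$$P_n\psi^2\le2P\psi^2\quad\text{for all quadratics }\psi,$$

except with a further probability $1/(3n)$. Assume these events from now on. By (F1), $\hat P=P_n$ satisfies

$$\sup_{\mathcal D}|\hat P-P|\le5\zeta,\qquad\hat P(\psi-P\psi)^2\le C\ell\|\psi\|^2. \tag{12}$$

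*The filtered sample also satisfies (12).* We show by induction that the genuine points have lost no more weight than the replacements. Suppose this is so at the start of a round. The genuine points then retain weight at least $(1-2\zeta)n$. Thus $\nu=(1-\theta)\nu_g+\theta\nu_b$, where $\nu_g$ is carried by the genuine points, $\theta\le2\zeta$, and $\nu_g\le P_n/(1-2\zeta)$. In particular $\nu_g$ is within $3\zeta$ of $P$ on $\mathcal D$, and $\nu$ is within $5\zeta$. For every quadratic,

$$\nu_g\psi^2\le4P\psi^2,\qquad(\nu_g\psi-\nu\psi)^2\le\frac\theta{1-\theta}\operatorname{var}_\nu\psi. \tag{13}$$

By (F3), $\nu_g$ gives mass at most $1/2$ to each slab of width $1/4$, so $\Sigma(\nu)\ge cI$. Write the standardized variable as $z=Bx+b$. Then $B$ has bounded operator norm, and (13) applied to linear functions gives $|b|\le C$. The function $\psi=z'Hz$ chosen by the filter therefore has $\|\psi\|\le C$, and $\operatorname{var}_{\nu_g}\psi\le C\ell$. By (13), the genuine points contribute at most $C\ell+\theta\operatorname{var}_\nu\psi$ to the mean score $\operatorname{var}_\nu\psi$. If the filter does not stop and $C_1$ is large, this is at most half of the mean score, which completes the induction. Each round sets a weight to zero, so the filter stops within $n$ rounds.

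When it stops, apply (13) to $v'z$ and $(v'z)^2$ for a unit vector $v$. Since $\theta\ell$ is small, we get $\operatorname{var}_{\nu_g}(v'z)\ge1/4$, and hence $|Bv|\ge1/4$. So $B^{-1}$ is bounded as well. The stopping rule now gives $\operatorname{var}_\nu\psi\le C\ell\|\psi\|^2$ for all quadratics. By (13) and (F1), $|\nu\psi-P\psi|\le C\sqrt\ell\,\|\psi\|$. This proves (12).

*From (12) to (6).* The first part of (6) is immediate. For the second, normalize so that $P\psi=0$ and $\|\psi\|=1$. Let $S$ be the set on which $P$ is conditioned to give $P_q$. Under $\hat P$, the set $S$ occupies an interval of ranks whose ends are within $5\zeta$ of $\beta$ and $\beta+\eta$. By Cauchy–Schwarz,

$$|\eta\hat P_q\psi-\hat P(\psi1_S)|\le C\sqrt{\ell\zeta}.$$

Next apply (12) and Chebyshev's inequality to the sets $S\cap\{\pm\psi>u\}$:

$$|\hat P(\psi1_S)-P(\psi1_S)|\le2\int_0^\infty\min(5\zeta,C\ell u^{-2})\,du\le C\sqrt{\ell\zeta}.$$

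Add the two bounds and divide by $\eta$. □

**Proof of Lemma 4.5:** (i) Cauchy–Schwarz and (F1) give $|\nu\psi-P\psi|\le K\|\psi\|$. This bounds $m_\nu$ and $\Sigma(\nu)-I$. By (F3), the one-dimensional marginals of $\nu$ have density at most $1/\eta$, so $\Sigma(\nu)\ge\eta^2I/12$. Under (6), the mean and covariance of a sample shell are within $K\sqrt\zeta$ of those of the corresponding shell of $P$, so the same bounds hold for them.

These bounds imply $|\log\Sigma(\nu)|\le K$. If $A$ is the matrix of $q_\nu$, then $-\log A$ is the trace-free part of $\log\Sigma(\nu)$, and the eigenvalues of $A$ lie between $1/K$ and $K$. Hence $|A-I|\le K$, and $q_\nu$ is regular.

(ii) Let $X$ have law $P$, and put $\lambda=1-1/(2d)$. Log-concavity and (F4) give $p(x)\ge e^{-1/2}p(x/\lambda)$. The density of $\lambda X$ is therefore at most $4p$. Because $\operatorname{tr}A\ge d$,

$$\tfrac12\le(1-\lambda^2)\operatorname{tr}A=\mathbf Eq(X)-\mathbf Eq(\lambda X)\le2(\operatorname{var}_Pq)^{1/2}.$$

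So $P(q-r)^2\ge1/16$, and (F2) applies.

(iii) Write $\eta\tau=T_{\beta+\eta}-T_\beta$, where

$$T_u(q)=\min_{P(S)=u}P(q1_S)=\sup_r\,[ur-P(r-q)_+].$$

The first formula shows that $|T_u(q+\psi)-T_u(q)|\le P|\psi|$, which gives the first claim. For the second we may assume $P\psi=0$ and $0<u<1$, because constants cancel and $T_0$ and $T_1$ are linear. With $r=\xi_u(q)$, the two formulas give

$$0\le T_u(q)+sP(\psi1\{q\le r\})-T_u(q+s\psi)\le sP\big(|\psi|\,1\{|q-r|\le s|\psi|\}\big).$$

By (ii), the event on the right has probability at most

$$P(|q-r|\le\sqrt s)+P(|\psi|\ge s^{-1/2})\le Cs^{1/4}+sP\psi^2.$$

Cauchy–Schwarz completes the proof. □

**Proof of Lemma 4.6:** Write $q=(x-\mu)'A(x-\mu)$, and let $m$ and $\Sigma$ be the mean and covariance of $P_q$. Put $r_1=\xi_\beta(q)$ and $r_2=\xi_{\beta+\eta}(q)$, and define $k$ as in Theorem 6.1. We first prove that

$$Pk(\tilde q)\le Pk(q)+K\sqrt\delta\qquad\text{for every regular }\tilde q. \tag{14}$$

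*A small gap makes $q$ nearly stationary.* Let $\sigma=(\det\Sigma)^{1/d}$, which lies between $1/K$ and $K$. The eigenvalues $b_i$ of $A^{1/2}\Sigma A^{1/2}/\sigma$ have product one, and

$$g(q)=\sigma\sum_i(b_i-1-\log b_i)+(m-\mu)'A(m-\mu).$$

As $\delta$ is small, all $b_i$ lie in $[1/2,2]$, so the eigenvalues of $A$ lie between $1/K$ and $K$. It follows that

$$|A^{1/2}\Sigma A^{1/2}-\sigma I|\le K\sqrt\delta,\qquad|m-\mu|\le K\sqrt\delta. \tag{15}$$

The matrix $\Sigma^{1/2}A\Sigma^{1/2}$ has the same eigenvalues as $A^{1/2}\Sigma A^{1/2}$. So $A$ is within $K\sqrt\delta$ of $\sigma\Sigma^{-1}$, the matrix of $q_{P_q}$. By Lemma 4.5(i), $q$ is regular.

*An exponential tilt centers the shell exactly.* Put $h=e^{a'(x-\mu)}$. For $|a|\le1/K$, (F3) gives

$$P(h-1)^2\le K|a|^2,\qquad P_q(h-1)^2\le K|a|^2.$$

The convex function $a\mapsto P_qh$ has gradient $m-\mu$ at $0$. Its Hessian in a unit direction $v$ is $P_q[(v'(x-\mu))^2h]$. By Cauchy–Schwarz and (F3), this is at least $v'\Sigma v-K|a|$, and hence at least $1/K$ on a ball of radius $1/K$. By (15) the function has a critical point with $|a|\le K\sqrt\delta$. For this $a$,

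$$P_q[(x-\mu)h]=0.$$

The function $f=hp$ is log-concave and integrable. By Lemma 4.5(ii), $k(q)\ge c\eta^2$ on a set of probability at least $\eta/2$. Since $h$ is close to $1$ in $L^2(P)$, it follows that $F=P[hk(q)]\ge1/K$.

*Applying Theorem 6.1.* Use the coordinates $y=A^{1/2}(x-\mu)$. In them $\tilde q=|e^{-H}(y-\tilde y)|^2$ for some $\tilde y$, where

$$H=-\tfrac12\log(A^{-1/2}\tilde AA^{-1/2}).$$

We have $\operatorname{tr}H=0$, and $|H|\le K$ by (5). Put $\psi=y'Hy$. Theorem 6.1 gives

$$P[hk(\tilde q)]\le F\exp\{2\eta P_q(h\psi)/F\}.$$

Because $H$ has trace zero, (15) shows that $|P_q\psi|\le K\sqrt\delta$. By (F1), $\operatorname{var}_{P_q}\psi\le K$. Hence $|P_q(h\psi)|\le K\sqrt\delta$. The exponent is then below $1$, and $e^u\le1+2|u|$ yields

$$P[hk(\tilde q)]\le F+K\sqrt\delta.$$

To remove the tilt, note that $k$ has Lipschitz constant $1$. By (5),

$$\big|P\big[(h-1)(k(\tilde q)-k(q))\big]\big|\le\big(P(h-1)^2\,P(\tilde q-q)^2\big)^{1/2}\le K\sqrt\delta .$$

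This proves (14).

*Part (i).* Here $k(u)=(r_2-u)_+$ for $u\ge0$. If $\nu\le P/\eta$, then $q_\nu$ is regular, and (14) gives

$$\eta D(\nu)=\eta\,\nu q_\nu\ge\eta r_2-Pk(q_\nu)\ge\eta r_2-Pk(q)-K\sqrt\delta=\eta\tau(q)-K\sqrt\delta .$$

*Part (ii).* The optimal ellipsoid need not be regular, so we use a substitute. Let $\tilde\tau$ be the criterion (3) for the ranks between $\beta+2\eta$ and $\beta+3\eta$. It is continuous on $\mathcal Q$. Its sublevel sets are bounded, because (F2) gives $\xi_u(q^*)\ge cu^2(P(q^*)^2)^{1/2}$ for every $q^*\in\mathcal Q$. So $\tilde\tau$ has a minimizer $\tilde q$.

Let $\tilde\nu$ be the shell of $\tilde q$ for these ranks. Lemma 4.5(iii), in the direction $q_{\tilde\nu}-\tilde q$, shows that $\tilde\nu\tilde q\le\tilde\nu q_{\tilde\nu}$. By (2), $\tilde q=q_{\tilde\nu}$, and so $\tilde q$ is regular.

Suppose (ii) fails. Then some normalized $q^*$ has $P(q^*\le r_1)\ge\beta+3\eta$. It follows that

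$$\xi_{\beta+2\eta}(\tilde q)\le\tilde\tau(\tilde q)\le\tilde\tau(q^*)\le r_1 .$$

Thus $Pk(\tilde q)\ge(\beta+2\eta)(r_2-r_1)$, whereas $Pk(q)\le(\beta+\eta)(r_2-r_1)$. Lemma 4.5(ii) gives $r_2-r_1\ge c\eta^2$. So (14) forces $c\eta^3\le K\sqrt\delta$, which is false for $\delta$ small enough. □

**Proof of Theorem 4.3:** Let $Y$ be uniform on the centered ball $B$ of radius $\sqrt{d+2}$. Then $Y$ has covariance $I$. Its fourth moments give $\operatorname{var}(Y'GY)\le2|G|^2$ for symmetric $G$.

The symmetric trace-free matrices form a space of dimension $r=d(d+1)/2-1$. Choose $2^r$ of them with $|H|\le1$ and mutual distances at least $1/2$. Let $P^H$ be uniform on $E_H=e^HB$, and put $\alpha=1/(2V(B))$. For every $E$,

$$P^H(E)-\alpha V(E)=\tfrac12-\alpha V(E\triangle E_H). \tag{16}$$

For two of the chosen matrices, put $G=e^{2H}-e^{2\tilde H}$, so that $c\le|G|\le C$. The means of $x'Gx$ under $P^H$ and $P^{\tilde H}$ differ by $|G|^2$, and both variances are at most $C$. By Cauchy–Schwarz, the total variation distance $\alpha V(E_H\triangle E_{\tilde H})$ is at least some $c_0>0$. By (16), an ellipsoid that comes within $c_0/3$ of the maximum identifies $H$.

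Let $R$ have density proportional to $\exp\{-(|x|^2-d-2)_+\}$. Its normalizing constant is

$$V(B)\int_0^\infty e^{-u}\Big(1+\frac u{d+2}\Big)^{d/2}du\le2V(B).$$

The Kullback–Leibler divergence of $P^H$ from $R$ is therefore at most

$$\log2+\mathbf E|Y'(e^{2H}-I)Y|\le\log2+|\operatorname{tr}(e^{2H}-I)|+\sqrt2\,|e^{2H}-I|\le C,$$

where the last step uses $\operatorname{tr}H=0$. By Fano's inequality, the average probability of identifying $H$ from $n$ observations is at most $(Cn+\log2)/(r\log2)$. For large $d$ this reaches $1/2$ only if $n\ge cd^2$. □
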